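\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}

\title{Exponential Backoff at the Edge of Meta-Stability:\\ Exact Exponents for Return Times and Admission Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $N$ saturated sources, each transmitting with probability $p_0\alpha^l$ after $l$ consecutive collisions, with no bound on $l$. This system is known to be stable for $p_0<\alpha$. We determine how stability degrades as $p_0\uparrow\alpha$, for every fixed $N\ge2$ and $\alpha\in(0,1)$. The expected return time to the initial state is asymptotic to a constant times $(\alpha-p_0)^{-N(H_N-1)}$, where $H_N$ is the harmonic number. The mean-field approximation predicts no divergence, and treating the blocked sources as independent predicts the exponent $N-1$. More generally, for $2\le j\le N$, the fraction of time during which at least $j$ sources are below a fixed backoff level has order $(\alpha-p_0)^{j(H_j-1)}$. We also find the scaling limit of the stationary distribution explicitly, and show that at $p_0=\alpha$ the expected number of visits to the initial state in $t$ slots has order $t/(\log t)^{N(H_N-1)}$.
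\end{abstract}

\section{Introduction}

Combes, Mathieu and Bonald \cite{cmb} recently argued that exponential backoff with fixed parameters performs \emph{implicit admission control}: a few sources use the channel while the others stay blocked for long periods. Their Theorems 1 and 2 give conditions under which the expected return time $\tau$ to the initial state is finite or infinite, but no estimate of $\tau$. For two sources they observe numerically that $\tau$ blows up as the initial transmission probability $p_0$ approaches the backoff rate $\alpha$ \cite[Figure 2]{cmb}. They also point out that no closed form is known for the stationary distribution, even with two sources.

We ask how strong a quantitative version of these theorems can be. Write $p_0=\alpha(1-\eps)$. The admission control picture suggests an answer. If one source holds the channel, each of the others collides with probability $p_0$, so its number of consecutive collisions is geometric with ratio $1-\eps$. If the $N-1$ blocked sources were independent, $\tau$ would have order $\eps^{-(N-1)}$.

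Our main result is that this guess is too optimistic for every $N\ge3$. For fixed $N$ and $\alpha$, as $\eps\downarrow0$,
\[
\tau\sim\kappa\,\eps^{-\theta_N},\qquad \theta_N=N\Big(\frac12+\frac13+\dots+\frac1N\Big),
\]
with $0<\kappa<\infty$. For $N=2,3,4,5$ the exponent is $1,\ 5/2,\ 13/3,\ 77/12$. It grows like $N\log N$ and does not depend on $\alpha$. This is a lower bound on any quantitative form of the stability theorem of \cite{cmb}, and it is attained. The same exponents govern admission control: at least $j$ sources are active during a fraction of time of order $\eps^{\theta_j}$. The proof also solves the balance equations in the scaling limit $\eps\downarrow0$, and describes the meta-stable chain at $p_0=\alpha$.

Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:model} recalls the model. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:geo} bounds the chain at a geometric time, Section~\ref{sec:rec} relates $n$ sources to $n-1$ sources, and Section~\ref{sec:proofs} completes the proofs. Section~\ref{sec:conclu} concludes.

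\section{Related work}\label{sec:rw}

The usual analysis of saturated backoff follows Bianchi \cite{bianchi} and treats the sources as independent; see Kwak, Song and Miller \cite{kwak} for a general backoff rate. The validity of this approximation has been studied when transmission probabilities scale like $1/N$ \cite{bordenave,cho}. Barletta, Borgonovo and Filippini \cite{bbf} use a more accurate Markovian model to evaluate the throughput and the heavy tail of the access delay. The instability theorems of Aldous \cite{aldous} and of Goldberg and Lapinskas \cite{gl} concern a different model, in which new sources keep arriving.

The closest works are \cite{cmb} and that of Barletta and Borgonovo \cite{bb}, whose parameters are $b=1/\alpha$ and $i_0=\log p_0/\log\alpha$. The latter locates the stability threshold at $p_0=\alpha$ for every $N$, with null recurrence at the threshold. Our arguments recover these facts in the range that we need, and we do not claim them as new. To our knowledge, neither the rate at which $\tau$ diverges nor the scaling limit of the stationary distribution was known.

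We borrow two ideas. Inverse transmission probabilities appear in potential functions for backoff in the work of H{\aa}stad, Leighton and Rogoff \cite{hlr}. Induction on the number of sources, in which a silent source sees the others as ambient noise, is the method of \cite[Theorem 2]{cmb}. There the noise is replaced by its stationary value. Near the threshold we need the first correction to that value, and this correction produces the harmonic numbers.

\section{Model}\label{sec:model}

\subsection{Markov Chain}
We use the model of \cite{cmb}. Time is slotted and source $i$ has a \emph{level} $X_i(t)\in\NN=\{0,1,\dots\}$. In each slot the sources transmit independently, a source at level $l$ doing so with probability $p_l=p_0\alpha^l$. A source that transmits alone returns to level $0$. If several sources transmit, each of them moves up one level. Silent sources keep their level.

We fix $N\ge2$ and $\alpha\in(0,1)$, and set
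\[
p_0=\alpha(1-\eps),\qquad 0\le\eps\le1/2 .
\]
The proofs involve the systems with $n\le N$ sources, whose transition matrices are all denoted by $P$. For $x\in\NN^n$, let $x_{(1)}\le\dots\le x_{(n)}=|x|$ be the ordered levels. We write $x_S$ for the coordinates in $S\subset[n]$ and $x_{-S}$ for the others. For a measure $\lambda$, we write $\lambda f$ for the integral of $f$, $\lambda(f;B)$ for its integral over $B$, and $\|\lambda\|$ for the $\ell^1$ norm.

\subsection{Long-Term Behavior}
For $\eps>0$, let $\pi$ be the stationary distribution with $N$ sources. The expected return time to $0=(0,\dots,0)$ is $\tau=1/\pi(0)$. Let $N_L$ be the number of sources at level at most $L$; in \cite{cmb}, $N_4$ measures the number of active sources. With $H_n=\sum_{i\le n}1/i$, put $\theta_n=n(H_n-1)$, so that
\begin{equation}\label{eq:theta}
\theta_1=0,\qquad \theta_n=1+\frac n{n-1}\,\theta_{n-1}.
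\end{equation}

\section{Long-Term Behavior Near the Threshold}\label{sec:results}

\subsection{Return Time and Implicit Admission Control}

\begin{thm}\label{thm:exp}
Fix $N\ge2$ and $\alpha\in(0,1)$. There is $\kappa\in(0,\infty)$ such that
\[
\tau\sim\kappa\,\eps^{-\theta_N}\qquad\text{as }\eps\downarrow0 .
\]
More generally, for fixed $2\le j\le N$ and $L\in\NN$, the ratio $\pi(N_L\ge j)/\eps^{\theta_j}$ has a finite positive limit as $\eps\downarrow0$.
\end{thm}

Let $\psi(n,\alpha)$ be the stationary probability that a slot is busy with $n$ sources. The stability condition of \cite{cmb} is that the margin $\gamma=\alpha-\max_{n<N}\psi(n,\alpha)$ be positive.

\begin{cor}\label{cor}
As $\eps\downarrow0$ we have $\gamma\sim\alpha\eps/(N-1)$. Hence a bound $\tau\le C(N,\alpha)\gamma^{-a}$ holds for all small $\eps>0$ if and only if $a\ge N(H_N-1)$.
\end{cor}

The mean-field approximation misses this divergence. It predicts $\tau=(1-q^\star/\alpha)^{-N}$, and its fixed-point equation \cite[Section 4]{cmb} implies $q^\star\le (N-1)(1-q^\star/\alpha)/(1-\alpha)$, which keeps $q^\star$ away from $\alpha$.

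\subsection{Stationary Distribution}
Set $\Phi_1=1$ and, for $n\ge2$ and $y\ge0$,
\[
f_n(y)=\big(e^{-y}\Phi_{n-1}(y)\big)^{1/(n-1)},\qquad \Phi_n(y)=\int_0^yf_n(z)\Phi_{n-1}(z)\,dz .
\]
Each $\Phi_n$ is bounded.

\begin{thm}\label{thm:law}
Fix $N\ge2$ and $\alpha\in(0,1)$, and let $X\sim\pi$. As $\eps\downarrow0$, the vector $\eps(X_{(1)},\dots,X_{(N)})$ converges in distribution to $(0,\xi_2,\dots,\xi_N)$, where $\xi$ has density
\[
\frac1{\Phi_N(\infty)}\prod_{n=2}^Nf_n(y_n),\qquad 0<y_2<\dots<y_N .
\]
\end{thm}

The limit does not depend on $\alpha$. For $N=3$ the density is
\[
\frac8{3\pi}\,e^{-y_2}\sqrt{e^{-y_3}(1-e^{-y_3})},
\]
whereas independent blocked sources would give $2e^{-y_2-y_3}$.

\subsection{Meta-Stability at the Threshold}

\begin{thm}\label{thm:crit}
Fix $N\ge2$, let $p_0=\alpha\in(0,1)$ and $X(0)=0$. There is $\kappa'\in(0,\infty)$ such that
\[
\sum_{s<t}\PP(X(s)=0)\sim\frac{\kappa'\,t}{(\log t)^{\theta_N}}\qquad\text{as }t\to\infty .
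\]
At an independent uniform time in $\{0,\dots,t-1\}$, the ordered levels divided by $\log_{1/\alpha}t$ converge in distribution to $(0,\eta_2,\dots,\eta_N)$, where $\eta$ has density proportional to $\prod_{n=2}^Ny_n^{H_{n-1}-1}$ on $0<y_2<\dots<y_N<1$.
\end{thm}

Informally, the mechanism at $p_0=\alpha$ is the following. A source at level $m$ waits about $\alpha^{-m}$ slots. In that time the $n$ sources below it cannot climb much above $m$, and this makes them slightly noisier: they occupy a fraction about $\alpha(1+(H_n-1)/m)$ of the slots. The correction tends to zero but is not summable in $m$, so it changes the exponents.

\section{The Chain at a Geometric Time}\label{sec:geo}

In this section $C$ and $c$ are positive constants that depend only on $N$ and $\alpha$, and may change from line to line.

\subsection{Two Identities}
For $r\in(0,1)$, let $T$ be independent of the chain with $\PP(T\ge t)=(1-r)^t$ for $t\in\NN$. Put
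\[
R_r(x,y)=\PP_x(X(T)=y),\qquad Q_r=R_r(0,\cdot),\qquad \hat r=r/(1-r).
\]
Then $R_r=rI+(1-r)R_rP$. The \emph{scale} of $r$ is the integer $k\ge1$ with $\alpha^k\le r<\alpha^{k-1}$.

Let $q(x)=1-\prod_i(1-p_{x_i})$ be the probability of a busy slot, and let $s_i(x)=p_{x_i}(1-q(x_{-i}))$ be the success probability of source $i$. Thus $q(x)=q(x_{-i})+s_i(x)$. Define
\[
\delta(x)=q(x)/\alpha-1,\qquad Y_i(x)=1/p_{x_i},\qquad W=\min_iY_i .
\]
The system with no source has a single state, at which $\delta=-1$. A direct computation gives
\[
(P-I)Y_i(x)=\frac{q(x_{-i})}\alpha-1+\frac{s_i(x)}{p_0}=\delta(x)+\frac{\eps s_i(x)}{p_0}.
\]
This drift is bounded, so $R_rY_i$ is finite and
\begin{equation}\label{eq:id}
R_r\delta+\frac\eps{p_0}R_rs_i=\hat r\,(R_rY_i-Y_i).
\end{equation}
The second identity removes the sources whose level is prescribed.

\begin{lem}\label{le:freeze}
Fix $x\in\NN^n$, a nonempty $S\subset[n]$ and positive levels $\ell=(\ell_i)_{i\in S}$. Let $\rho=1-(1-r)\prod_{i\in S}(1-p_{\ell_i})$. For a state $y$ of the other sources, define $U(y)=R_r(x,(\ell,y))$ and the entrance measure
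\[
\nu(y)=r\indic\{x=(\ell,y)\}+(1-r)\sum_{z:\,z_S\ne\ell}R_r(x,z)P(z,(\ell,y)).
\]
Then $\rho U=\nu R_\rho$, where $R_\rho$ refers to the system with $n-|S|$ sources.
\end{lem}

{\bf Proof:} The levels in $S$ stay equal to $\ell$ exactly when no source of $S$ transmits, and then the others move as the smaller system. So $R_r=rI+(1-r)R_rP$ gives $U=\nu+(1-\rho)UP$. Iterate this equation. \qed

\medskip
For $S=\{1\}$ and level $l$ we write $U_l,\nu_l,\rho_l$. Put
\[
u_l=\PP_x(X_1(T)=l),\qquad e_l=\EE_x\big(\delta(X_{-1}(T));X_1(T)=l\big).
\]
Taking total masses in Lemma~\ref{le:freeze} and dividing by $(1-r)p_l$ gives, for $l\ge1$,
\begin{equation}\label{eq:rec}
(1+\hat r/p_l)\,u_l=u_{l-1}+e_{l-1}+(\hat r/p_l)\indic\{x_1=l\}.
\end{equation}
Summing over the levels above $l$, we get
\begin{equation}\label{eq:sum}
\hat r\sum_{i>l}\frac{u_i}{p_i}=u_l+\sum_{i\ge l}e_i+\hat rY_1(x)\indic\{x_1>l\}.
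\end{equation}

\subsection{Uniform Bounds}

\begin{lem}\label{le:apriori}
Let $1\le n\le N$, $x\in\NN^n$, and let $r$ have scale $k$.
\begin{itemize}
\item[(a)] $-\eps-2rW(x)\le R_r\delta(x)\le C/k-c\eps$.
\item[(b)] For $1\le l\le k$, $u_l\le Cl^{-1}e^{-c\eps l}+C\alpha^{k-x_1}\indic\{1\le x_1\le l\}$. If $x_1\le k$, then $u_{k+i}\le C\alpha^{2i}u_k$ for all $i\ge0$.
\end{itemize}
\end{lem}

{\bf Proof:} The lower bound in (a) follows from \eqref{eq:id} and $s_i\le p_0$ if $r\le1/2$, and from $\delta\ge-1$ otherwise. The upper bound holds with no source. We assume it for $n-1$ sources and prove (b), then (a), for $n$ sources.

\underline{Step 1: Levels.} The scale of $\rho_l$ is at least $c\min(l,k)$. By Lemma~\ref{le:freeze},
\begin{equation}\label{eq:eup}
e_l\le\Big(\frac C{\min(l,k)}-c\eps\Big)u_l,\qquad l\ge1 .
\end{equation}
Let $8\le l\le k$ and $l/4\le i\le l/2$. Iterating \eqref{eq:rec} from $i$ to $l$ yields
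\[
u_l\le Ce^{-c\eps l}u_i+C(r/p_{x_1})\indic\{1\le x_1\le l\}.
\]
Average over $i$ and use $\sum_iu_i\le1$. This proves the first part of (b), which is trivial for $l<8$. If $x_1\le k$, then \eqref{eq:rec} gives $u_{k+i}\le C\alpha^iu_{k+i-1}$ for $i\ge1$, and the second part follows.

\underline{Step 2: Noise.} Since $\delta$ is bounded, we may assume that $k$ is large. Apply \eqref{eq:sum} with $l=\lfloor k/2\rfloor$. By (b) and \eqref{eq:eup},
\begin{equation}\label{eq:Y}
\hat r\,(R_rY_1-Y_1)(x)\le C\alpha^{k/2}+u_l+\sum_{i\ge l}e_i\le C/k .
\end{equation}
The same holds for every source. Sum \eqref{eq:id} over $i$ and use $\sum_is_i\ge(1-\alpha)^{N-1}q$. Then $D=R_r\delta(x)$ satisfies $D+c\eps(1+D)\le C/k$, which proves (a). \qed

\subsection{Excursions from the Initial State}
Let $\zeta=\min\{t\ge0:X(t)=0\}$ and $\zeta^+=\min\{t\ge1:X(t)=0\}$. With $n$ sources, define for $0\le r<1$
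\[
\mu_n^r(y)=\EE_0\sum_{t<\zeta^+}(1-r)^t\indic\{X(t)=y\},\qquad Z(r)=\|\mu_n^r\|,\qquad \mu_n=\mu_n^0 .
\]
Decomposing the path into excursions gives $Q_r=\mu_n^r/Z(r)$ for $r>0$. Also $\tau=\|\mu_N\|$, and $\mu_1$ is the unit mass at $0$.

\begin{lem}\label{le:hit}
For all $x\in\NN^n$, $l\in\NN$ and $r\in(0,1)$:
\begin{itemize}
\item[(a)] $\EE_x\sqrt\zeta\le C\alpha^{-|x|/2}$ and $\|R_r(x,\cdot)-Q_r\|\le C(r\alpha^{-|x|})^{1/2}$.
\item[(b)] $\EE_x\#\{t<\zeta:|X(t)|\le l\}\le C\alpha^{-l}$.
\item[(c)] $\sum_{|y|\le l}|\mu_n(y)/Z(r)-Q_r(y)|\le Cr\alpha^{-l}$.
\item[(d)] $\mu_n(x)$ is a continuous function of $\eps\in[0,1/2]$.
\end{itemize}
\end{lem}

{\bf Proof:} (a) Let $V(x)=\alpha^{-|x|/2}$ and $r(x)=\alpha^{|x|+a}$ for an integer $a\ge1$. Lemma~\ref{le:apriori}(b), applied to each source, gives
\[
R_{r(x)}V(x)\le CV(x)\Big(\frac{\alpha^{-a/2}}{|x|+a}+\alpha^{a/2}\Big).
\]
Choose $a$, then $b$, so that this is at most $V(x)/2$ for $|x|>b$. Observe the chain at successive geometric times, using the parameter $r(y)$ after observing $y$, until an observation falls in $B=\{|y|\le b\}$. The expected sum of $V$ over the observations outside $B$ is at most $2V(x)$. The square root of the wait after observing $y$ has mean at most $\alpha^{-a/2}V(y)$. Since the square root is subadditive, the square root of the hitting time of $B$ has mean at most $CV(x)$.

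From $B$ the chain reaches $0$ within $n$ slots with probability at least $c$, and after these slots all levels are at most $b+n$. Repeating such trials proves the first bound. The second follows from the lack of memory of $T$ and from $\PP_x(T<\zeta)\le\EE_x\min(1,r\zeta)\le\EE_x\sqrt{r\zeta}$.

(b) By (a), from any state with $|y|\le l$ the chain reaches $0$ within $C\alpha^{-l}$ slots with probability at least $1/2$. So the visits to be counted are covered by intervals of that length, whose expected number is at most $2$.

(c) We have $\mu_n\ge\mu_n^r$, and the mass of the difference on $\{|y|\le l\}$ is the expected number of visits to that set at times $T<t<\zeta^+$. By (b) this is at most $C\alpha^{-l}\PP_0(T<\zeta^+)=C\alpha^{-l}rZ(r)$.

(d) For $x\ne0$, $\mu_n(x)$ is the probability of reaching $x$ from $0$ before returning to $0$, divided by the positive probability of reaching $0$ from $x$ before returning to $x$. By (a), both are uniform limits of their finite-time versions, which are polynomials in $\eps$. \qed

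\section{From $n-1$ Sources to $n$ Sources}\label{sec:rec}

Define
\[
M_n(m)=\mu_n(|x|\le m),\qquad \pi_{n,m}=\mu_n(\,\cdot\mid|x|\le m),
\]
\[
d_n(m)=\pi_{n,m}\delta,\qquad h_n(m)=\pi_{n,m}(|x|=m)=1-\frac{M_n(m-1)}{M_n(m)} .
\]
For one source and $m\geq1$ we have $M_1=1$, $d_1=-\eps$ and $h_1=0$. Our goal is a closed system of approximate equations for $d_n$ and $h_n$.

Fix $K\ge1$. In this section $m$ is large, $\eps m\le K$, and constants may depend on $K$. Let $w=\lceil\log^2m\rceil$. An integer is \emph{near} $m$ if it equals $m+O(w)$; the implied constant may enter our bounds. The notation $\tO$ hides powers of $\log m$. A quantity is \emph{negligible}, written $O(m^{-\infty})$, if it is $O(m^{-a})$ for every $a$, as is $\alpha^w$.

We take $r$ of scale $k$ near $m$, start the chain at $0$, and write $Q=Q_r$. By Lemma~\ref{le:apriori}, for $l$ near $m$,
\begin{equation}\label{eq:basic}
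Q\delta=O(1/m),\qquad Q(|x|\ge l)=\tO(1/m),\qquad Q(|x|>k+w)=O(m^{-\infty}).
\end{equation}
The same lemma gives, in any nonempty system and for $\rho$ of scale at least $m/3$,
\begin{equation}\label{eq:two}
|R_\rho\delta(y)|\le C/m+2\rho W(y).
\end{equation}

\subsection{Sources at High Levels}

\begin{lem}\label{le:high}
Let $n\ge2$ and let $l$ be near $m$.
\begin{itemize}
\item[(a)] $Q(x_1\ge l,\,x_2\ge l)=\tO(m^{-2})$.
\item[(b)] If $S\subset[n]$ is nonempty and $B=\{\min_{i\in S}x_i\ge l\}$, then $|Q(\delta;B)|\le CQ(B)/m+O(m^{-\infty})$.
\item[(c)] If $l\le k-w$, then $u_l\asymp1/m$ and $nu_l=nQ\delta+\eps+O(m^{-3/2})$.
\end{itemize}
\end{lem}

{\bf Proof:} \underline{Step 1: Two high sources.} Let $v(a,b)=Q(x_1=a,x_2=b)$ with $a,b\ge m/2$. The pair enters $(a,b)$ when one of the two sources collides with the other $n-2$, or when both transmit. By Lemma~\ref{le:freeze} and the upper bound on $R_\rho\delta$, given the previous levels of the pair, the other sources occupy the slot with probability at most $\alpha(1+C/m)$. Taking total masses in Lemma~\ref{le:freeze}, with $\rho\ge p_a+p_b-p_ap_b$, gives
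\[
v(a,b)\le\Big(1+\frac Cm\Big)\frac{p_av(a-1,b)+p_bv(a,b-1)}{p_a+p_b}+C\alpha^{m/2}.
\]
Let $\omega$ be the walk that decreases one coordinate by $1$ at each step, with these weights, started from $(a,b)$ with $a,b\ge l$. For each $i\le m/4$ we obtain $v(a,b)\le C\,\EE v(\omega_i)+O(m^{-\infty})$.

From any point, with probability at least $\prod_{i\ge0}(1+\alpha^i)^{-1}>0$, all remaining steps decrease the same smallest coordinate. So the maximum of the two coordinates drops by more than $w$ with negligible probability. The walk never visits a point twice. Summing over $1\le i\le m/4$ therefore gives
\[
\lfloor m/4\rfloor\,v(a,b)\le C\,Q(|x|\ge l-w)+O(m^{-\infty})=\tO(1/m).
\]
Sum over $a,b\in[l,k+w]$ and use \eqref{eq:basic} to get (a).

\underline{Step 2: Entrance measures.} In Lemma~\ref{le:freeze}, let $p=\max_{i\in S}p_{\ell_i}\le\rho$. Every entrance is a collision involving a source of $S$. Write $\nu=\nu'+\nu''$, where $\nu'$ counts the entrances in which a source outside $S$ also transmits. In $\nu''$ two sources of $S$ transmit, so $\|\nu''\|\le Cp^2$. From a preceding state $z$, sources $i\in S$ and $i'\notin S$ both transmit with probability at most $p\,p_{z_{i'}}/\alpha$, and afterwards $W\le1/(\alpha p_{z_{i'}})$. Hence $\nu'W\le Cp$.

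If all $\ell_i\ge l$, then $p$ is negligible, and \eqref{eq:two} gives $|U\delta|\le C\|U\|/m+Cp$. This includes $S=[n]$, where $\nu'=0$. Moreover $|\delta(x)-\delta(x_{-S})|\le Cp$ when $x_S=\ell$. Summing over $\ell\in[l,k+w]^S$ proves (b).

For $S=\{1\}$ we have $\nu''=0$, and Lemma~\ref{le:apriori}(a) also gives
\begin{equation}\label{eq:elow}
e_i\ge-\eps u_i-C\alpha^i\qquad\text{for all }i\ge1 .
\end{equation}

\underline{Step 3: Collisions are rare.} We use a discrete form of Tanaka's formula for $G=Y_1-Y_2$, whose drift lies in $[-\eps,\eps]$. If $x_1\ge x_2$, considering a success of source $1$ shows that
\[
(P-I)|G|=(P-I)G+2PG^-\ge-\eps+2s_1(Y_2-1/p_0).
\]
By symmetry, $(P-I)|G|\ge-\eps+c\alpha^b\indic\{1\le x_1,x_2\le b\}$ for every $x$ and every integer $b\geq1$. On the other hand, $Q(P-I)|G|=\hat rQ|G|\le2\hat rQY_1\le C/m$ by \eqref{eq:Y}. Thus $Q(1\le x_1,x_2\le b)\le C\alpha^{-b}/m$. Since $Q\ge(1-r)QP$, it follows that
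\begin{equation}\label{eq:coll}
Q(p_{x_1}p_{x_2};\,x_1,x_2<b)\le C\alpha^{-b}/m .
\end{equation}
The remaining states contribute at most $\alpha^b$. Taking $\alpha^b\asymp m^{-1/2}$ gives $Q(p_{x_1}p_{x_2})=O(m^{-1/2})$. A busy slot is a success or a collision, so
\begin{equation}\label{eq:goodput}
nQs_1=Qq+O(m^{-1/2})=p_0+O(m^{-1/2}).
\end{equation}

\underline{Step 4: One high source.} For $l\le k-w$, equations \eqref{eq:id} and \eqref{eq:sum} give
\[
Q\delta+\frac\eps{p_0}Qs_1=u_l+\sum_{i\ge l}e_i+O(m^{-\infty}).
\]
The sum is $\tO(m^{-2})$ by (b) and \eqref{eq:basic}. With \eqref{eq:goodput}, this proves the identity in (c).

It remains to bound $u_l$ from below. We have $(1-\eps)^k\ge c$ and $\prod_{i\le k}(1+\hat r/p_i)\le C$. So \eqref{eq:rec} and \eqref{eq:elow} give $u_k\ge cu_i-C\alpha^i$ for $1\le i\le k$. For fixed $b$, \eqref{eq:coll} shows that two sources are below level $b$ with probability $o(1)$. By symmetry $Q(x_1<b)\le1/n+o(1)$, and hence $\sum_{i=b}^ku_i\ge1/3$ for large $m$. Therefore $ku_k\ge c/3-C\alpha^b$, and a large fixed $b$ gives $u_k\ge c/m$. Finally $u_k\le Cu_l$ by \eqref{eq:rec} and \eqref{eq:eup}. \qed

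\begin{lem}\label{le:compare}
For $1\le n\le N$ and $r$ of scale near $m$,
\[
\frac{Z(r)}{M_n(m)}=1+\tO(1/m),\quad \|Q_r-\pi_{n,m}\|=\tO(1/m),\quad Q_r\delta=d_n(m)+\tO(m^{-2}).
\]
In particular $d_n(m)=O(1/m)$.
\end{lem}

{\bf Proof:} The case $n=1$ is trivial. Let $l\le k-w$ be near $m$. We have $Q(|x|>l)=\tO(1/m)$, and $Q(\delta;|x|>l)=\tO(m^{-2})$ by Lemma~\ref{le:high}(b) and inclusion--exclusion. On $\{|x|\le l\}$, the measures $Q$ and $\mu_n/Z(r)$ differ negligibly, by Lemma~\ref{le:hit}(c). Since $Q\delta=O(1/m)$, the three estimates hold with the cutoff $l$ in place of $m$. Now take $l=\min(k,m)-w$ and $r'=\alpha^{m+w}$, and combine the estimates for the pairs $(r,l)$, $(r',l)$ and $(r',m)$. \qed

\subsection{The Recursion}

\begin{prop}\label{prop}
For $2\le n\le N$ we have $h_n(m)\asymp1/m$, and
\begin{align}
h_n(m)&=nd_n(m)+\eps+O(m^{-3/2}),\label{eq:P1}\\
d_n(m)-d_n(m-1)&=h_n(m)\big(d_{n-1}(m)-d_n(m-1)\big)+\tO(m^{-3}).\label{eq:P2}
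\end{align}
Moreover, the laws of $(x_{(1)},\dots,x_{(n-1)})$ under $\mu_n(\,\cdot\mid|x|=m)$ and under $\pi_{n-1,m}$ are at distance $\tO(1/m)$.
\end{prop}

{\bf Proof:} Take $r=\alpha^{m+w}$. By Lemmas~\ref{le:hit}(c) and~\ref{le:compare}, up to a negligible error, $\pi_{n,m}$ is the restriction of $Q$ to $\{|x|\le m\}$ multiplied by a number $1+\tO(1/m)$. We may therefore work with $Q$.

\underline{Step 1: The highest source.} By Lemma~\ref{le:high}(a),
\begin{equation}\label{eq:top}
\Big\|Q(\,\cdot\,;|x|=m)-\sum_iQ(\,\cdot\,;x_i=m)\Big\|=\tO(m^{-2}).
\end{equation}
So $h_n(m)=nu_m+\tO(m^{-2})$. Lemmas~\ref{le:high}(c) and~\ref{le:compare} now give $h_n(m)\asymp1/m$ and \eqref{eq:P1}.

\underline{Step 2: The other sources.} Let $m\le l\le m+2w$. Then $U_l=\rho_l^{-1}\nu_lR_{\rho_l}$, where $\rho_l\le2\alpha^m$ has scale near $m$. By Lemma~\ref{le:high}(a),
\begin{equation}\label{eq:bad}
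\rho_l^{-1}\nu_l(|y|>m-w)\le\frac{p_{l-1}}{\rho_l}\,Q(x_1=l-1,\,|x_{-1}|\ge m-w)=\tO(m^{-2}).
\end{equation}
For $|y|\le m-w$, the distance from $R_{\rho_l}(y,\cdot)$ to $R_{\rho_l}(0,\cdot)$ is negligible, by Lemma~\ref{le:hit}(a). Lemma~\ref{le:compare} for $n-1$ sources then yields
\[
\|U_l-u_l\pi_{n-1,m}\|=\tO(m^{-2}).
\]
With $l=m$ and \eqref{eq:top}, this proves the last assertion.

\underline{Step 3: Their noise.} Let $D=d_{n-1}(m)=O(1/m)$. Use the same decomposition, and apply \eqref{eq:two} to the states counted in \eqref{eq:bad}. Since $\nu_lW$ is negligible,
\[
|e_l-u_lD|\le u_l\,\tO(m^{-2})+\frac Cm\,\tO(m^{-2})+2\nu_lW=\tO(m^{-3}).
\]
Summing over levels gives $Q(\delta-D;x_1\ge l)=\tO(m^{-3})$ for $l\in\{m,m+1\}$. For $|S|\ge2$, Lemma~\ref{le:high}(a,b) gives $Q(\delta-D;\min_{i\in S}x_i\ge l)=\tO(m^{-3})$ as well. By inclusion--exclusion, $Q(\delta-D;|x|\ge l)=\tO(m^{-3})$. Subtracting the two values of $l$, we obtain $\pi_{n,m}(\delta-D;|x|=m)=\tO(m^{-3})$. This is \eqref{eq:P2}, because
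\[
d_n(m)=(1-h_n(m))\,d_n(m-1)+\pi_{n,m}(\delta;|x|=m).
\]
\qed

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof: Return Time}

\underline{Step 1: An almost conserved quantity.} Let $n\ge2$ and $g(m)=nd_n(m)+\eps$. By Proposition~\ref{prop}, $g(m)=h_n(m)(1+O(m^{-1/2}))\asymp1/m$ and $d_n(m)-d_n(m-1)=O(m^{-2})$. Multiply \eqref{eq:P2} by $n/g(m)$, then use \eqref{eq:P1}, which also holds for one source:
\begin{align*}
\log\frac{g(m)}{g(m-1)}&=n\big(d_{n-1}(m)-d_n(m)\big)+O(m^{-3/2})\\
&=\frac n{n-1}h_{n-1}(m)-h_n(m)-\frac\eps{n-1}+O(m^{-3/2}).
\end{align*}
Also $h_i(m)=\log(M_i(m)/M_i(m-1))+O(m^{-2})$. Therefore
\[
J_\eps(m)=g(m)\,M_n(m)\,M_{n-1}(m)^{-n/(n-1)}\,e^{\eps m/(n-1)}
\]
satisfies $|\log J_\eps(m)-\log J_\eps(m_1)|\le Cm_1^{-1/2}$ whenever $m_1$ is large, $m\ge m_1$ and $\eps m\le K$. In particular $J_0(m)$ tends to some $a_n\in(0,\infty)$. For fixed $m_1$, Lemma~\ref{le:hit}(d) gives $J_\eps(m_1)\to J_0(m_1)$ as $\eps\to0$. It follows that
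\begin{equation}\label{eq:key}
\mu_n(|x|=m)=(a_n+o(1))\big(e^{-\eps m}M_{n-1}(m)\big)^{1/(n-1)}M_{n-1}(m)
\end{equation}
as $m\to\infty$ and $\eps\to0$ with $\eps m\le K$. The value $\eps=0$ is allowed.

\underline{Step 2: Summation.} We sum \eqref{eq:key} over $m$ and use \eqref{eq:theta} and induction on $n$. Any fixed number of initial terms stays bounded, by Lemma~\ref{le:hit}(d). For small $\eps$ and large $m$ with $\eps m\le K$, we get
\begin{equation}\label{eq:order}
M_n(m)\asymp m^{\theta_n},\qquad \mu_n(|x|=m)\asymp m^{\theta_n-1}\qquad(n\ge2).
\end{equation}
For $\eps=0$ we get $M_n(m)\sim A_n'm^{\theta_n}$ with $A_n'>0$. For $\eps\downarrow0$, dominated convergence gives, for each $y>0$,
\begin{equation}\label{eq:M}
\eps^{\theta_n}M_n(\lfloor y/\eps\rfloor)\to A_n\Phi_n(y),\qquad A_1=1,\quad A_n=a_nA_{n-1}^{n/(n-1)} .
\end{equation}

\underline{Step 3: Tightness.} Let $\eps>0$ and $y\ge1$. By Lemma~\ref{le:apriori}(b),
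\begin{equation}\label{eq:tight}
\limsup_{r\to0}Q_r(|x|>y/\eps)\le C\sum_{l>y/\eps}l^{-1}e^{-c\eps l}\le Ce^{-cy},
\end{equation}
with constants independent of $y$ and $\eps$. As $r\downarrow0$ we have $\mu_N^r\uparrow\mu_N$, so $Q_r(|x|\le y/\eps)\to M_N(\lfloor y/\eps\rfloor)/\tau$. Taking $y$ large shows that $\tau<\infty$, and hence $\|Q_r-\pi\|\to0$. Now \eqref{eq:M} and \eqref{eq:tight} give $\eps^{\theta_N}\tau\to A_N\Phi_N(\infty)$. This is the first part of Theorem~\ref{thm:exp}. \qed

\subsection{Proof: Implicit Admission Control}
Fix $j$ and $L$, and write $\theta=\theta_j$. In a system of any size, let $\cA$ be the set of states with at least $j$ levels at most $L$. We use the conventions of Section~\ref{sec:rec}, with $\eps$ small enough for \eqref{eq:order}.

\underline{Step 1: Induction.} We show by induction on $n$ that, for $r$ of scale near $m$,
\begin{equation}\label{eq:H}
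\sup_xR_r(x,\cA)=O(m^{-\theta}),\qquad Q_r(\cA)=\pi_{n,m}(\cA)+\tO(m^{-1-\theta}).
\end{equation}
For $n<j$ the set $\cA$ is empty. Let $n\ge j$ and assume \eqref{eq:H} for fewer sources. Let $B=\{\min_{i\in S}x_i\ge l\}$, with $S$ nonempty and $l$ near $m$. On $B$, membership in $\cA$ depends only on the sources outside $S$. Lemma~\ref{le:freeze} therefore gives, for every $x$,
\begin{equation}\label{eq:F}
R_r(x,\cA\cap B)\le Cm^{-\theta}R_r(x,B).
\end{equation}

Take first $r=\alpha^{m+w}$. Split $\nu_m$ as in \eqref{eq:bad}. Apply the first bound of \eqref{eq:H} to the states with $|y|>m-w$, and Lemma~\ref{le:hit}(a) and the second bound to the others. This gives $U_m(\cA)=u_m\pi_{n-1,m}(\cA)+\tO(m^{-2-\theta})$. By \eqref{eq:F} with $|S|=2$ and Lemma~\ref{le:high}(a), we also have $Q(\cA\cap\{|x|=m\})=nU_m(\cA)+\tO(m^{-2-\theta})$. Divide by $Q(|x|=m)$ and use Lemma~\ref{le:hit}(c):
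\begin{equation}\label{eq:E}
\mu_n(\cA\mid|x|=m)=\pi_{n-1,m}(\cA)+\tO(m^{-1-\theta}).
\end{equation}
It follows that $\pi_{n,m}(\cA)=O(m^{-\theta})$. For $n>j$ this comes from summing \eqref{eq:E} with \eqref{eq:order}, since $\theta_n>\theta$. For $n=j$ it holds because $\mu_j(\cA)=M_j(L)$ is bounded.

Now let $r$ have any scale $k$ near $m$. By \eqref{eq:F} and \eqref{eq:basic}, $Q_r(\cA\cap\{|x|>l\})=\tO(m^{-1-\theta})$ for $l$ near $m$. The proof of Lemma~\ref{le:compare}, with $\indic_\cA$ in place of $\delta$, then gives the second part of \eqref{eq:H}. For the first part, write
\[
R_r(x,\cA)\le Q_r(\cA)+\PP_x(T<\zeta,\,|X(T)|\le k-w)+R_r(x,\cA\cap\{|y|>k-w\}).
\]
The middle term is negligible by Lemma~\ref{le:hit}(b), and the last is $O(m^{-\theta})$ by \eqref{eq:F}. This completes the induction.

\underline{Step 2: Summation.} Let $F_n(m)=\mu_n(\cA\cap\{|x|\le m\})$. For $m\ge L$ we have $F_j(m)=M_j(L)$, which has a positive limit as $\eps\to0$. For $n>j$, \eqref{eq:key} and \eqref{eq:E} give
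\[
F_n(m)-F_n(m-1)=(a_n+o(1))\big(e^{-\eps m}M_{n-1}(m)\big)^{\frac1{n-1}}F_{n-1}(m)+\tO(m^{\theta_n-\theta-2}).
\]
Put $\Psi_j=1$ and $\Psi_n(y)=\int_0^yf_n\Psi_{n-1}$; these functions are bounded. By \eqref{eq:M} and induction, $\eps^{\theta_n-\theta}F_n(\lfloor y/\eps\rfloor)$ tends to a positive constant times $\Psi_n(y)$. Dividing by $\tau$, we find $A\in(0,\infty)$ such that, for all $y>0$,
\[
\eps^{-\theta}\,\pi(\cA\cap\{|x|\le y/\eps\})\to A\Psi_N(y).
\]

\underline{Step 3: Tightness.} For $\rho\le\rho'$, the resolvent identity
\[
R_\rho=\Big(\frac\rho{\rho'}I+\Big(1-\frac\rho{\rho'}\Big)R_\rho P\Big)R_{\rho'}
\]
shows that $\sup_xR_\rho(x,\cA)\le\sup_xR_{\rho'}(x,\cA)$. With $\rho'=\alpha^{\lfloor1/\eps\rfloor}$, the right side is at most $C\eps^\theta$ by \eqref{eq:H} with $K=1$. If $l>2/\eps$ and $r$ is small, then $\rho_l\le\rho'$, so $U_l(\cA)\le C\eps^\theta u_l$. Sum over levels and sources and let $r\to0$. By \eqref{eq:tight}, $\pi(\cA\cap\{|x|>y/\eps\})\le C\eps^\theta e^{-cy}$ for $y\ge2$. Hence $\eps^{-\theta}\pi(\cA)\to A\Psi_N(\infty)$, which completes Theorem~\ref{thm:exp}. \qed

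\subsection{Proof: Stationary Distribution and Stability Margin}

\underline{Theorem~\ref{thm:law}.} Let $\Lambda_{n,y}$ be the law of $(0,y_2,\dots,y_n)$ under the density $\Phi_n(y)^{-1}\prod_{i=2}^nf_i(y_i)$ on $0<y_2<\dots<y_n<y$. Its last coordinate has distribution function $\Phi_n(\cdot)/\Phi_n(y)$. Given that this coordinate equals $z$, the others have law $\Lambda_{n-1,z}$.

We claim that if $\eps\downarrow0$ and $\eps m\to y>0$, then the ordered levels under $\pi_{n,m}$, multiplied by $\eps$, converge to $\Lambda_{n,y}$. This is trivial for $n=1$. For $n\ge2$, the highest level has the required limit by \eqref{eq:M}. Condition it to equal $m'$, along any sequence with $\eps m'\to z>0$. By Proposition~\ref{prop} and induction, the other rescaled levels converge to $\Lambda_{n-1,z}$. This proves the claim. The theorem follows by letting $y\to\infty$ and using \eqref{eq:tight}. \qed

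\medskip
\underline{Corollary~\ref{cor}.} Let $\pi_n$ be the stationary distribution with $n$ sources. Start from $0$ and let $r\to0$ in \eqref{eq:id}. By \eqref{eq:Y},
\[
\psi(n,\alpha)/\alpha-1=-\eps\,\pi_ns_1/p_0 .
\]
So $\psi(n,\alpha)\to\alpha$ as $\eps\downarrow0$. The collision probability $\psi(n,\alpha)-n\pi_ns_1$ is zero for $n=1$. For $n\geq2$ it tends to zero, since $x_{(2)}\to\infty$ in probability by Theorem~\ref{thm:law}. Hence $\pi_ns_1\to\alpha/n$ and $\alpha-\psi(n,\alpha)\sim\alpha\eps/n$. Take the minimum over $n<N$ and apply Theorem~\ref{thm:exp}. \qed

\subsection{Proof: Behavior at the Threshold}
Let $\eps=0$. By Lemma~\ref{le:compare} and $M_N(m)\sim A_N'm^{\theta_N}$, as $r\to0$,
\[
\sum_{s\ge0}(1-r)^s\,\PP(X(s)=0)=\frac1{rZ(r)}\sim\frac1{rA_N'(\log_{1/\alpha}(1/r))^{\theta_N}} .
\]
Karamata's theorem \cite[XIII.5, Theorem 5]{feller} states that if $b_s\ge0$ and $\sum_s(1-r)^sb_s\sim\ell(1/r)/r$ with $\ell$ slowly varying, then $\sum_{s<t}b_s\sim t\ell(t)$. This proves the first part of Theorem~\ref{thm:crit}.

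Under $\pi_{n,m}$ with $n\geq2$, the limiting distribution function of $|x|/m$ is $z^{\theta_n}$ on $[0,1]$. Since $\theta_n-\theta_{n-1}=H_{n-1}$, the induction used for Theorem~\ref{thm:law} shows that the ordered levels under $\pi_{N,m}$, divided by $m$, converge to $(0,\eta_2,\dots,\eta_N)$.

Finally let $m=\lfloor\log_{1/\alpha}t\rfloor$. For $\varphi(z)=e^{-\lambda z}$ with $\lambda>0$, Lemma~\ref{le:compare} with $r=1-e^{-\lambda/t}$ gives
\[
\Big\|\frac1t\sum_{s\ge0}\varphi(s/t)\big(P^s(0,\cdot)-\pi_{N,m}\big)\Big\|\to0 .
\]
Linear combinations of these exponentials are dense in $L^1(0,\infty)$. Replacing such a combination by $\indic_{[0,1)}$ changes the left side by at most twice a Riemann sum, which converges to their $L^1$ distance. So the display also holds for $\varphi=\indic_{[0,1)}$, which proves the second part. \qed

\section{Conclusion}\label{sec:conclu}

For fixed $N$ and $\alpha$, the return time of saturated exponential backoff diverges at the stability threshold with exponent exactly $N(H_N-1)$. No quantitative version of the stability theorem of \cite{cmb} can have a smaller exponent. Close to the threshold, admission control is already stricter than independence would suggest, and the levels of the blocked sources have an explicit joint limit. We have not computed the multiplicative constants, and our estimates are not uniform in $N$. We also leave open whether uniform contention windows, for which identity \eqref{eq:id} is not available, give the same exponents.

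\end{document}
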